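# Sharp Sample Sizes For Circulant Preconditioned Least Squares Estimations Under Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-th order least squares estimator can be computed from $M$ samples of a stationary complex process by the conjugate gradient method with T. Chan's circulant preconditioner. Ng and Chan proved that the preconditioned spectrum clusters around 1 when $M\ge n^{3+\nu}$, assuming a positive spectral density in the Wiener class and a variance bound on the sample autocovariances. They observed fast convergence already for $M=O(n)$. In this paper, we determine how far their theorem can be improved. For strictly stationary processes and $M/n\to\infty$, their assumptions guarantee clustering if and only if $M$ is at least of order $n^2$. If the cumulants up to order $4q$ are summable, the threshold is $n^{1+1/q}$. Below it, every positive definite circulant preconditioner can fail, even for an ergodic process with the moments of Gaussian white noise up to order $4q+2$. For one such process, the covariance window and $n$ a power of two, we also prove that with high probability the method needs $n(n/M)^q/(\log n)^{O(1)}$ iterations to halve the error for the worst right-hand side. Thus it can need almost $n$ iterations when $2n\le M=O(n)$.

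**Key Words.** Least squares estimations, Toeplitz matrix, circulant preconditioner, conjugate gradient method, sample size, lower bound, moment problem.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 60G10, 62M10

## 1 Introduction

### 1.1 Background

In linear prediction and in finite impulse response (FIR) system identification, a filter of length $n$ is fitted to samples $x_1,\dots,x_M$ of a random process. Throughout, the process is complex-valued, strictly stationary and of mean zero, and $M\ge 2n$.

Put $\tilde x_t=x_t$ for $1\le t\le M$ and $\tilde x_t=0$ otherwise. The data matrix $T_w$ has entries $\tilde x_{t-k}$, with columns $0\le k<n$. Its rows depend on the window $w$:

- $1\le t\le M+n-1$ for the *correlation* window ($w=1$);
- $n\le t\le M$ for the *covariance* window ($w=2$);
- $n\le t\le M+n-1$ and $1\le t\le M$ for the two one-sided windows ($w=3,4$).

The vector $\mathbf b$ that minimizes $\|T_w\mathbf b-\mathbf y\|$ solves

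$$A_w\mathbf b=\frac1M T_w^*\mathbf y,\qquad A_w=\frac1M T_w^*T_w. \tag{1}$$

We note that $A_2\preceq A_w\preceq A_1$. The matrix $A_1=(\hat r_{k-l})$ is Toeplitz, and its entries $\hat r_k=M^{-1}\sum_t\tilde x_{t+k}\overline{\tilde x_t}$ estimate the autocovariances $r_k=\mathcal E(x_{t+k}\bar x_t)$.

### 1.2 Circulant Preconditioners And Sample Sizes

The Fourier vectors $\mathbf v=n^{-1/2}(e^{i\omega k})_{k=0}^{n-1}$, $\omega\in 2\pi\mathbb Z/n$, are eigenvectors of every circulant. T. Chan's approximation $\mathcal C(A)$ of a matrix $A$ is the circulant whose eigenvalue on $\mathbf v$ is $\mathbf v^*A\mathbf v$, see [7]. Ng and Chan [11] proposed to solve (1) by conjugate gradients with the preconditioner $C=\mathcal C(A_1)$. Each iteration costs $O(n\log n)$ operations.

We work in exact arithmetic with zero initial guess, and write $\|\mathbf e\|_A^2=\mathbf e^*A\mathbf e$. The error after $k$ iterations then satisfies

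$$\|\mathbf e_k\|_{A_w}=\min\{\|\chi(C^{-1}A_w)\mathbf e_0\|_{A_w}:\ \deg\chi\le k,\ \chi(0)=1\}. \tag{2}$$

We say that the spectrum of $C^{-1}A_w$ is *clustered* if for every $\epsilon>0$ there is a constant such that, for all large $n$, the number of eigenvalues outside $[1-\epsilon,1+\epsilon]$ is below that constant with probability greater than $1-\epsilon$. Theorem 5 of [11] gives clustering with $n^{3+\nu}$ samples, $\nu>0$, under assumptions on moments of order at most four. The experiments there, with Gaussian inputs, use only $O(n)$ samples.

Part of this gap is closed by results in time series analysis. Estimates of order $n/\sqrt M$ for the error of the sample covariance matrix appear in Berk [3] and in Wu and Pourahmadi [15]. Xiao and Wu [16] obtained the order $\sqrt{n\log n/M}$ for causal functions of independent innovations, under further moment, dependence and bandwidth conditions. In the other direction, Onatski and Kargin [12] proved that $\lambda_{\min}(A_2)\to0$ for real Gaussian white noise when $M/n$ has a finite limit. Deterministic obstructions to clustering are known for discontinuous generating functions [17] and for multilevel matrices [14]. These results do not decide which power of $n$ the assumptions of [11] require, or how many iterations are needed with fewer samples.

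### 1.3 Outline

In this paper, we show that both questions are governed by

$$\Lambda=n\,(n/M)^q,$$

where $4q$ is the number of moments controlled. The assumptions of [11] correspond to $q=1$.

In §2, we prove by standard methods that the expected number of outlying eigenvalues is $O(1+\Lambda)$. Our main contribution is the converse. In §3, we construct a process with the moments of Gaussian white noise up to order $4q+2$, in which narrow frequency bands occasionally fall almost silent for a long time. In §4, we deduce the exact clustering threshold (Theorem 2). We also obtain lower bounds of order $\Lambda/(\log n)^{O(1)}$ on the number of outliers and, for the covariance window, on the number of iterations (Theorem 3). Concluding remarks are given in §5.

Two of our tools have antecedents elsewhere. Placing a large atom in a distribution with prescribed moments is a classical device [1]; it was applied to limited independence in [2, 13]. A stationary counterexample to the central limit theorem with limited independence is given in [4]. Our use of interlacing to separate random eigenvalues follows the idea of the proof in [8] of Minami's estimate [10].

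Below, $\log$ has base 2, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{(p)}$ is the Schatten $p$-norm. The integer $q\ge1$ is fixed, and $c$ denotes positive constants that may depend on $q$.

## 2 Upper Bounds From Moments

We say that a process satisfies assumption $(\mathbf A_q)$ if the following hold.

**(i)** $\sum_k|r_k|<\infty$, and $s(\theta)=\sum_kr_ke^{-ik\theta}$ is positive.

**(ii)** If $q=1$, there is a constant $\beta$ with $\mathrm{Var}(\hat r_k)\le\beta/M$ for all $k$ and $M$. If $q\ge2$, the joint cumulants of the $x_t$ and $\bar x_t$ of each order up to $4q$ exist and are absolutely summable when one time index is fixed.

Assumption $(\mathbf A_1)$ is assumption (A) of [11].

We first record a deterministic bound. Let $\mathbf v$ be a Fourier vector of frequency $\omega$ and $\mathbf u=T_1\mathbf v$. Then $u_t-e^{i\omega}u_{t-1}=n^{-1/2}(\tilde x_t-\tilde x_{t-n})$. Each $x_t$ is a telescoping sum of $\lceil M/n\rceil$ such differences. This gives the first of the inequalities

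$$\frac{\sqrt n}{4M}\|\tilde x\|\le\|T_1\mathbf v\|\le\sqrt n\,\|\tilde x\|, \tag{3}$$

and the second is the triangle inequality. Hence $C$ is positive definite with condition number at most $16M^2$, unless all samples vanish. In that case there is nothing to solve, and we count no outliers.

**Lemma 1** *Assume $(\mathbf A_q)$ and let $\bar R=\mathcal E(A_1)$. Then for $w=1,2,3,4$,*

$$\mathcal E\|A_w-\bar R\|_{(2q)}^{2q}=O(\Lambda).$$

**Proof:** Let $g(\theta)=\sum_{|k|<n}\hat r_ke^{-ik\theta}$. We claim that for all $M\ge n$,

$$\mathcal E\int_{-\pi}^{\pi}|g-\mathcal Eg|^{2q}\,d\theta=O((n/M)^q). \tag{4}$$

For $q=1$ this follows from Parseval's identity.

For $q\ge2$, write $g(\theta)=M^{-1}\sum_{|t-u|<n}\tilde x_t\overline{\tilde x_u}e^{-i(t-u)\theta}$. By [5, Theorem 2.3.2], the joint cumulant of $r$ products $x_t\bar x_u$ is a sum of products of cumulants. The sum runs over those partitions of the $2r$ factors whose classes are connected by the $r$ pairs. Singletons contribute zero, so there are at most $r$ classes. Sum over the time indices along a spanning tree of the classes. The root contributes $O(M)$ and each further class contributes $O(n)$. Thus the $r$-th cumulant of $g(\theta)$ is $O((n/M)^{r-1})$ for $2\le r\le2q$, uniformly in $\theta$. The central moment of order $2q$ is a sum of products of at most $q$ such cumulants, with orders adding up to $2q$. This proves (4).

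Let $\phi_1,\dots,\phi_n$ be orthonormal eigenvectors of $A_1-\bar R$, and write $\hat f(\theta)=\sum_t f_te^{-it\theta}$. The $i$-th eigenvalue is the average of $g-\mathcal Eg$ against the probability density $|\hat\phi_i|^2/2\pi$, and $\sum_i|\hat\phi_i|^2=n$. Jensen's inequality and (4) give the lemma for $w=1$, for all $M\ge n$.

The rows $t<n$ contribute to $A_1$ a positive semidefinite matrix bounded by $(n/M)A_1'$, where $A_1'$ is the correlation matrix of the $n$ samples $x_1,\dots,x_n$. By the case just proved, $\mathcal E\|A_1'\|_{(2q)}^{2q}=O(n)$. The rows $t>M$ are treated in the same way, using stationarity. Hence $\mathcal E\|A_1-A_w\|_{(2q)}^{2q}=O(n(n/M)^{2q})$. □

**Theorem 1** *Assume $(\mathbf A_q)$ and let $w\in\{1,2,3,4\}$.*

*(a) For each $\epsilon>0$, the expected number of eigenvalues of $C^{-1}A_w$ outside $[1-\epsilon,1+\epsilon]$ is $O(1+\Lambda)$.*

*(b) There is a random variable $\mathcal K$ with $\mathcal E\mathcal K=O(1+\Lambda)$ such that, for every $\mathbf y$ and $0<\tau\le1/2$, we have $\|\mathbf e_k\|_{A_w}\le\tau\|\mathbf e_0\|_C$ whenever $k\ge\mathcal K\log(1/\tau)$.*

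**Proof:** With $R=(r_{k-l})$, write

$$A_w-C=(A_w-\bar R)+(\bar R-R)+(R-\mathcal C(R))+\mathcal C(R-\bar R)+\mathcal C(\bar R-A_1).$$

The map $\mathcal C$ averages the conjugations by cyclic shifts, so it increases no Schatten norm. Also $\|\bar R-R\|\le\sum_{|k|<n}|k||r_k|/M\to0$. By Chan and Yeung [6], for each $\epsilon'>0$ the number of eigenvalues of $R-\mathcal C(R)$ of modulus greater than $\epsilon'$ is bounded in $n$.

Together with Lemma 1, these facts give a subspace of expected codimension $O(1+\Lambda)$ on which each of the five quadratic forms has modulus at most $\epsilon'\|\mathbf b\|^2$. On this subspace,

$$\mathbf b^*A_w\mathbf b\ge(\min s-2\epsilon')\|\mathbf b\|^2,\qquad|\mathbf b^*(A_w-C)\mathbf b|\le5\epsilon'\|\mathbf b\|^2.$$

Part (a) follows from the Courant–Fischer theorem when $\epsilon'$ is small.

For (b), suppose that $\mathcal N$ eigenvalues lie outside $[1/2,3/2]$. In (2), take $\chi(\lambda)=(1-\lambda)^r\prod(1-\lambda/\mu)$, where $\mu$ runs over the outliers that are at least $\tau^2$. At the remaining outliers, $\lambda\chi(\lambda)^2\le\tau^2$. On $[1/2,3/2]$ we have $|\chi|\le2^{-r}(2/\tau^2)^{\mathcal N}$, which is at most $\tau/2$ for some $r=O((1+\mathcal N)\log(1/\tau))$. Then $\lambda\chi(\lambda)^2\le\tau^2$ on the whole spectrum, and (b) follows. □

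## 3 A Process With Silent Bands

By Gaussian white noise we mean independent standard circular complex Gaussian variables. We call a strictly stationary ergodic process *$q$-white* if all mixed moments of the $x_t$ and $\bar x_t$ of order at most $4q+2$ equal those of Gaussian white noise. Such a process satisfies $(\mathbf A_q)$, with $s\equiv1$, $\bar R=I$ and $\mathrm{Var}(\hat r_k)\le1/M$.

### 3.1 Matching the Moments

**Lemma 2** *Let $d\ge2$, and let $Z$ be a symmetric complex random variable with $|Z|\le1$. There are a random vector $\zeta\in\mathbb C^d$ and an event $\Sigma$ with $\Pr\Sigma\ge cd^{-q}$ such that:*

*(a) $\zeta$ has the moments of Gaussian white noise up to order $4q+2$;*

*(b) given $\Sigma$, $\zeta$ is distributed as $(Z,0,\dots,0)$;*

*(c) given either $\Sigma$ or its complement, $\zeta$ has mean zero and covariance at most $2I$.*

**Proof:** Let $\mu_0$ be a probability measure with positive density and finite moments on $X=\mathbb C$ or $X=[0,\infty)$. Consider real polynomials on $X$ of a fixed maximal degree. Suppose that a probability measure $\mu_1$ satisfies $\int f\,d\mu_1\le\kappa\int f\,d\mu_0$ for all such $f\ge0$. Then the functional

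$$\Phi(f)=\int f\,d\mu_0-\frac1{2\kappa}\int f\,d\mu_1$$

is positive on every nonzero $f\ge0$. It is therefore a finite nonnegative combination of point evaluations, since otherwise a separating hyperplane would give a nonzero $f\ge0$ with $\Phi(f)\le0$. Thus some mixture that contains $\mu_1$ with weight $1/(2\kappa)$ has the moments of $\mu_0$ up to the given degree.

First take the Gaussian law on $\mathbb C$, degree $4q+2$, and the law of $Z$ as $\mu_1$. By equivalence of norms, $\kappa$ can be chosen to depend only on $q$. Symmetrize the other component of the mixture, and call the resulting variable $\zeta_1$.

Next take the Gamma law of shape $d-1$, degree $2q+1$, and the point mass at 0 as $\mu_1$. A polynomial $f\ge0$ on $[0,\infty)$ has the form $f_1(u)^2+uf_2(u)^2$ with $\deg f_1\le q$. The square of the $i$-th orthonormal Laguerre polynomial at 0 is $\binom{i+d-2}{i}$. By the Cauchy–Schwarz inequality,

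$$f(0)=f_1(0)^2\le\sum_{i=0}^q\binom{i+d-2}{i}\int f_1^2\,d\mu_0\le d^q\int f\,d\mu_0.$$

We obtain a variable $\Gamma\ge0$ that is set to zero with probability $d^{-q}/2$.

Let $\zeta=(\zeta_1,\sqrt\Gamma\,U)$, where $U$ is uniform on the unit sphere of $\mathbb C^{d-1}$ and the three variables are independent. Odd monomials in $U$ have mean zero, and even ones of degree at most $4q+2$ involve only the matched moments of $\Gamma$. This gives (a). Let $\Sigma$ be the event that both mixtures select $\mu_1$. Then (b) holds, and (c) follows from symmetry, $|Z|\le1$ and $\Pr\Sigma\le1/2$. □

### 3.2 Construction of the Process

A *scale* is a triple of integers $(n,N,L)$ such that

$$L\ge2^{10},\qquad N\ge8n,\qquad K:=\left\lfloor\frac{n(n/N)^q}{L^{q+3}}\right\rfloor\ge L^6. \tag{5}$$

These conditions imply $n\ge L^{10}$ and $N\le n^2$. We construct one process from any countable family of scales with $\sum1/L\le1/10$.

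**Bands.** Assign to the scales disjoint arcs of lengths $20\pi/L$ on the frequency circle. For a given scale, put $\Delta=4\pi L/n$. In its arc, place $\lfloor n/L^2\rfloor$ *bands* $\Omega=[\omega-\Delta,\omega+\Delta]$, whose centres lie in $2\pi\mathbb Z/n$ and are spaced $4\Delta$ apart. Each band is followed, inside the arc, by a gap of length $2\Delta$. Let $\Omega_0$ be the complement of all bands of all scales. We write $\Pi_\Omega$ for the projection on $\ell^2(\mathbb Z)$ that multiplies $\hat f$ by the indicator of $\Omega$.

**Taper.** Let $h$ be the $L$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor n/L\rfloor-1\}$. It is supported in $[0,n-1]$ and symmetric about its midpoint. Moreover,

$$\sum_t h_t=1,\qquad\|h\|^2\le\frac{2L}n,\qquad|\hat h(\theta)|\le\left(\frac{\Delta}{2|\theta|}\right)^L\quad(0<|\theta|\le\pi). \tag{6}$$

Integrating the last bound, and comparing sums with integrals, we get

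$$\frac1{2\pi}\int_{\Delta<|\theta|\le\pi}|\hat h|^2\,d\theta\le\frac{6\cdot4^{-L}}n,\qquad\frac1{N'}\sum_{\Delta<|\theta|\le\pi}|\hat h(\theta)|^2\le\frac{6\cdot4^{-L}}n. \tag{7}$$

Here the sum is over any grid of mesh $2\pi/N'$ with $N'\ge n$.

**Blocks.** Fix a band $\Omega$ with centre $\omega$, and a block $\{0,\dots,N'-1\}$ with $N'\in\{N,N+1\}$. Let $E\subset\mathbb C^{N'}$ be spanned by the vectors $(e^{i\theta t})$ with $\theta\in\Omega\cap2\pi\mathbb Z/N'$, and let $\Pi_E$ be the orthogonal projection on $E$. The dimension of $E$ satisfies $2\le d\le5LN/n$. Put

$$\psi_t=e^{i\omega t}\sum_{u=0}^{N'-n}h_{t-u}.$$

Then $\psi_t=e^{i\omega t}$ for $n-1\le t\le N'-n$. Extend vectors by zero outside the block. Applying (7) to each summand of $\psi$ gives

$$\|\Pi_\Omega\Pi_E\psi-\psi\|\le2N2^{-L}. \tag{8}$$

Let $S=\lceil\log n\rceil+1$ and $\delta_l=n^{-30l}$. Define a random amplitude $z$ with uniform phase and modulus $\rho\,\delta_l$. Here $\rho$ is uniform on $[1,2]$, the *level* $l$ is uniform on $\{1,\dots,S\}$, and the three choices are independent. Note that

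$$\|z\,\Pi_E\psi\|\le4n^{-29}. \tag{9}$$

We fill the block with the sum of two independent vectors. The first is a standard Gaussian vector in $E^\perp$. The second is the vector of Lemma 2 in $E$, with $Z=z\|\Pi_E\psi\|$ and first basis vector along $\Pi_E\psi$. The block is *silent* if $\Sigma$ occurs. Its component in $E$ is then $z\,\Pi_E\psi$.

**The process.** For each band $\Omega$, cut $\mathbb Z$ into blocks by a stationary renewal process with equally likely lengths $N$ and $N+1$. Fill the blocks independently with translates of the vectors just described, and call the result $y^\Omega$. Let $y^{\Omega_0}$ be Gaussian white noise, and take all these processes independent. With $\langle y,f\rangle=\sum_ty_t\bar f_t$, define $x$ by

$$\langle x,f\rangle=\sum_\Omega\langle y^\Omega,\Pi_\Omega f\rangle,\qquad f\in\ell^2(\mathbb Z), \tag{10}$$

where the sum includes $\Omega_0$.

**Lemma 3** *The process $x$ is $q$-white.*

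**Proof:** By Lemma 2(a), the variables $y_t^\Omega$ jointly have the moments of Gaussian white noise up to order $4q+2$. Since $\sum_\Omega\|\Pi_\Omega f\|^2=\|f\|^2$, the series (10) converges in $L^{4q+2}$, and $x$ has the same moments as if every $y^\Omega$ were Gaussian. In that case $x$ would be Gaussian white noise.

Each $y^\Omega$ is stationary. It is mixing by the renewal theorem, because $N$ and $N+1$ are coprime. A countable independent product of mixing processes is mixing, and $x$ is a shift-equivariant function of this product. Hence $x$ is stationary and ergodic. □

### 3.3 Probabilistic Analysis of a Sample

Fix a scale of the family, and a sample size with

$$M\ge2n,\qquad4M\le N\le8M. \tag{11}$$

We call an event *likely* if its probability tends to 1 as $L\to\infty$, uniformly over the scales and sample sizes under consideration.

Let $\mathcal F$ be generated by all block boundaries and all indicators of silence. A band of our scale is *active* if one of its silent blocks contains $[1-n,M+n]$. This interval has at most $N/2$ points, so it lies in one block with probability at least $1/2$. The bands are therefore active independently, each with probability at least $c(n/(LN))^q$. The expected number of active bands is at least $cLK$. By Chebyshev's inequality, it is likely that there are at least $K$ of them.

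From now on we work on this event, which belongs to $\mathcal F$. Denote the first $K$ active bands by $\Omega_1,\dots,\Omega_K$, with centres $\omega_j$ and amplitudes $z_j$. Let $x^0$ be obtained from $x$ by setting these $K$ amplitudes to zero. Given $\mathcal F$, the $z_j$ are independent of each other and of $x^0$. By (9),

$$\|x-x^0\|\le4n^{-28}. \tag{12}$$

For $j\le K$, define vectors in $\mathbb C^n$ by

$$\mathbf v_j=n^{-1/2}(e^{i\omega_jk})_k,\qquad\mathbf p_j=n^{1/2}(h_ke^{i\omega_jk})_k,$$

and let $V$ and $P$ be the matrices with these columns. The $\mathbf v_j$ are distinct Fourier vectors. By (6),

$$\|\mathbf p_j\|^2\le2L,\qquad\mathbf v_j^*\mathbf p_j=1,\qquad\|V^*P-I\|\le2\sum_{r\ge1}(8r)^{-L}\le2^{-L}. \tag{13}$$

A *probe* is a sequence $f_t=\sqrt n\,h_{t-u}e^{i\omega_jt}$, with $j\le K$ and $u\in\mathbb Z$, that is supported in $[1,M]$. Up to a factor of modulus one, each entry of $T_2\mathbf p_j$ is $\langle x,f\rangle$ for a probe $f$.

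**Lemma 4** *Conditionally on $\mathcal F$, the following hold for large $L$.*

*(a) For all $f\in\ell^2(\mathbb Z)$, both $\mathcal E|\langle x,f\rangle|^2$ and $\mathcal E|\langle x^0,f\rangle|^2$ are at most $2\|f\|^2$.*

*(b) For every probe $f$, $\mathcal E|\langle x^0,f\rangle|^2=O(4^{-L})$.*

*(c) For each $j\le K$, $\Pr\{\mathbf v_j^*A_2\mathbf v_j<L^{-2}\}\le e^{-cL}$, whether $A_2$ is formed from $x$ or from $x^0$.*

**Proof:** Given $\mathcal F$, the blocks are independent, with mean zero and covariance at most $2I$. So (a) follows from (10).

For (b), let $f$ be a probe at $\omega_j$ and put $f'=f-\Pi_{\Omega_j}f$. Let $y$ be $y^{\Omega_j}$ with $z_j$ set to zero. Then

$$\langle x^0,f\rangle=\langle y,f\rangle-\langle y,f'\rangle+\langle x^0,f'\rangle.$$

The probe lies in a silent block, so the first term has variance $\|f-\Pi_Ef\|^2$. The other two terms have second moments at most $2\|f'\|^2$. Now use (7).

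For (c), write $T_2\mathbf v_j=G+W$, where $G$ is the contribution of $\Omega_0$. It is a Gaussian vector of length at least $M/2$, independent of $W$ and $\mathcal F$. Its covariance $D$ is the Toeplitz matrix generated by

$$\mathbf 1_{\Omega_0}(\theta)\,\frac{\sin^2(n(\theta-\omega_j)/2)}{n\sin^2((\theta-\omega_j)/2)}.$$

This function is at most $\pi^2/(n\Delta^2)\le n/L^2$. Its integral over the gap $\Delta<\theta-\omega_j<3\Delta$ is at least $4/(9n\Delta)=1/(9\pi L)$. Hence $\|D\|\le n/L^2$ and $\operatorname{tr}D\ge cM/L$. With $\xi=L^2/n$, the Gaussian integral gives

$$\mathcal E\,e^{-\xi\|G+W\|^2}\le\det(I+\xi D)^{-1}\le e^{-\xi\operatorname{tr}D/2}.$$

By Markov's inequality, $\Pr\{\|G+W\|^2<M/L^2\}\le\exp((1-cL/2)M/n)$, which proves (c). □

## 4 Lower Bounds

We continue with the process and the notation of §3.

### 4.1 Outlying Eigenvalues

The form $A_w$ is much smaller on $\mathbf p_j$ than on its Fourier component $\mathbf v_j$. No positive definite circulant has this property. The next lemma turns this observation into a count.

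**Lemma 5** *Let $w=2$, or let $w$ be arbitrary and $M\ge nL^{17}$. It is likely that $\lambda_{\min}(A_w)\le L^{-15}$ and that, simultaneously for all Hermitian positive definite circulants $Q$, at least $K/L^{10}$ eigenvalues of $Q^{-1}A_w$ lie outside $[1/L,L]$.*

**Proof:** Put $P_1=P(V^*P)^{-1}$, so that $V^*P_1=I$. Let $G_1=P_1^*A_wP_1$ and $G_2=V^*A_wV$.

By Lemma 4(b) and (12), $\mathcal E(\mathbf p_j^*A_2\mathbf p_j\mid\mathcal F)=O(4^{-L}+n^{-50})$. The other windows have fewer than $2n$ additional rows, which add at most $8Ln/M$ by Lemma 4(a). By (13) and Markov's inequality, it is likely that

$$\operatorname{tr}G_1\le KL^{-15}. \tag{14}$$

Since $\|P_1\mathbf a\|\ge\|\mathbf a\|$, this proves the bound on $\lambda_{\min}(A_w)$.

By Lemma 4(c), it is likely that $\operatorname{tr}G_2\ge K/(2L^2)$. By Lemma 1 and (5), it is likely that $\|A_w-I\|_{(2q)}^{2q}\le KL^{q+4}$. Hölder's inequality then gives

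$$\operatorname{tr}G_2^2\le2K+2K^{1-1/q}\|A_w-I\|_{(2q)}^2\le4KL^5.$$

The eigenvalues of $G_2$ that are at least $1/(4L^2)$ have sum at least $K/(4L^2)$. By the Cauchy–Schwarz inequality, their eigenvectors span a space $\mathcal U$ of dimension at least $K/(64L^9)$.

Suppose that some $Q$ leaves fewer than $K/L^{10}$ outliers. Let $\mathcal W$ be spanned by the other eigenvectors of $Q^{-1}A_w$. We require of $\mathbf a\in\mathcal U$ that $V\mathbf a\in\mathcal W$, that $P_1\mathbf a\in\mathcal W$, and that $\mathbf a$ be orthogonal to the eigenvectors of $G_1$ with eigenvalues above $L^{-5}$. By (14), these are at most $3K/L^{10}<\dim\mathcal U$ linear conditions. So a unit vector $\mathbf a$ satisfies them all.

The projection $VV^*$ commutes with $Q$ and maps $P_1\mathbf a$ to $V\mathbf a$. Therefore

$$\frac1{4L^2}\le\mathbf a^*G_2\mathbf a\le L\|V\mathbf a\|_Q^2\le L\|P_1\mathbf a\|_Q^2\le L^2\,\mathbf a^*G_1\mathbf a\le\frac1{L^3},$$

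a contradiction. □

We can now give the exact sample size for clustering.

**Theorem 2** *Let $q\ge1$ and $w\in\{1,2,3,4\}$, and let $M=M(n)$ satisfy $M/n\to\infty$. The spectrum of $C^{-1}A_w$ is clustered for every strictly stationary process satisfying $(\mathbf A_q)$ if and only if*

$$\liminf_{n\to\infty}\frac{M}{n^{1+1/q}}>0. \tag{15}$$

*If (15) fails, there are a $q$-white process and a sequence of orders $n$ along which, in probability, $\lambda_{\min}(A_w)\to0$ and*

$$\min_Q\#\{\text{eigenvalues of }Q^{-1}A_w\text{ outside }[1/2,2]\}\to\infty.$$

*The minimum is over all Hermitian positive definite circulants.*

**Proof:** If (15) holds, then $\Lambda$ is bounded, and clustering follows from Theorem 1(a) and Markov's inequality.

If (15) fails, then $\Lambda$ is unbounded. Put $L_i=2^{i+10}$ for $i\ge1$. We can choose increasing $n_i$ such that $(n_i,4M(n_i),L_i)$ satisfies (5) and $M(n_i)\ge n_iL_i^{17}$. Apply Lemmas 3 and 5 to this family. □

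In particular, the sample size $n^{3+\nu}$ in [11, Theorem 5] can be lowered to $n^2$ for strictly stationary processes, and to nothing of smaller order.

### 4.2 Number of Iterations

Many outliers need not mean many iterations, because one root of the polynomial in (2) removes a whole group of equal eigenvalues. We shall show that the amplitudes $z_j$ produce many separated eigenvalues at each of the $S$ levels, and that no polynomial of low degree is small on all of them.

Put $\eta=n^{-6}$. We call an eigenvalue $\lambda>0$ *isolated* if it is simple and no other eigenvalue lies in $[e^{-\eta}\lambda,e^\eta\lambda]$.

**Lemma 6** *Let $B=B_0+\sum_{j=1}^K\rho_j\mathbf a_j\mathbf v_j^*$ have $n\ge K$ columns. Suppose that $B_0$, the $\mathbf a_j$ and the unit vectors $\mathbf v_j$ are fixed, and that the $\rho_j$ are independent and uniform on $[1,2]$. Let $H=B^*B$. With probability at least $1-4/n$, every unit eigenvector $\phi$ of $H$ whose eigenvalue $\lambda>0$ is not isolated satisfies*

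$$\left|\phi^*\frac{\partial H}{\partial\rho_j}\phi\right|\le\frac{\lambda}{n^2},\qquad j=1,\dots,K. \tag{16}$$

**Proof:** Fix $j$ and all variables except $\rho=\rho_j$. By Rellich's theorem [9, Chapter II, §6], $H$ has eigenvalues $\lambda_i(\rho)$ and orthonormal eigenvectors that are analytic in $\rho$. In this basis, the compression of $\partial H/\partial\rho$ to an eigenspace is diagonal with entries $\lambda_i'$. So if (16) fails, some branch through $\lambda$ has $|(\ln\lambda_i)'|>n^{-2}$.

The compression of $H$ to $\mathbf v_j^\perp$ does not depend on $\rho$. If $\lambda$ is not isolated, then by interlacing this compression has an eigenvalue $\mu$ with $|\ln\lambda-\ln\mu|\le\eta$. For fixed $i$ and $\mu$, let $\mathcal G$ be the set of $\rho\in[1,2]$ where

$$|(\ln\lambda_i)'|>n^{-2}\quad\text{and}\quad|\ln\lambda_i-\ln\mu|\le\eta.$$

In an orthonormal basis starting with $\mathbf v_j$, the corner entry of $H$ has degree at most two in $\rho$. The rest of the first row and column has degree at most one, and all other entries are constant. Hence $\det(H-\lambda I)$ has degree at most two in $\rho$. It vanishes identically for at most $n$ values of $\lambda$, so $\lambda_i$ takes every other value at most twice. Changing variables, we get

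$$n^{-2}|\mathcal G|\le\int_{\mathcal G}|(\ln\lambda_i)'|\,d\rho\le4\eta.$$

There are at most $n^3$ triples $(j,i,\mu)$, and $4n^5\eta=4/n$. □

**Lemma 7** *Let $n$ be a power of two and $L=(\log n)^4$. It is likely that for every $l=1,\dots,S$, the matrix $C^{-1}A_2$ has at least $2K/L^5$ eigenvalues in $[n^{-11}\delta_l^2,\ n^{11}\delta_l^2]$ whose natural logarithms differ pairwise by at least $\eta/2$.*

**Proof:** Let $T^0$ and $C^0$ be the matrices $T_2$ and $C$ formed from $x^0$. Put $\gamma_j=\mathbf v_j^*C^0\mathbf v_j$, and let $l(j)$ be the level of $z_j$.

*Step 1: Likely events.* By Lemma 4 and a union bound, it is likely that

$$\min_j\gamma_j\ge L^{-2},\qquad\sum_{t=1}^M|x_t^0|^2\le LM,\qquad|\langle x^0,f\rangle|\le n^22^{-L}\ \text{ for all probes }f. \tag{17}$$

Here we used $A_1\succeq A_2$ and the fact that there are at most $n^3$ probes. By (3) and (17), the spectrum of $C^0$ lies in $[n^{-5},nL]$.

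Call $j$ *good* if $\mathbf p_j^*C^0\mathbf p_j\le L^2$. Lemma 4(a) gives $\mathcal E(C^0\mid\mathcal F)\preceq2I$, so $j$ is good with conditional probability at least $1-4/L$. It is therefore likely that at most $K/\sqrt L$ indices are not good. By Chebyshev's inequality, it is also likely that each level contains at least $K/(2S)$ indices. Since $S=L^{1/4}+1$, each level then contains at least $K/(3S)$ good indices.

We condition on $\mathcal F$, on $x^0$, and on the levels and phases of the $z_j$, and we assume these events. The $\rho_j$ remain independent and uniform.

*Step 2: A model matrix.* Put $\varepsilon=2^{-L/2}$. For large $n$, any fixed power of $n$ times $2^{-L}$ is less than $\varepsilon$, and $\varepsilon\le\delta_S^2$. By (8), there are numbers $\alpha_j$ of modulus one, independent of the $\rho_j$, such that

$$x_t=x_t^0+\sum_j\rho_j\delta_{l(j)}\alpha_je^{i\omega_jt}+O(2^{-L}),\qquad1\le t\le M.$$

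Define

$$\mathbf u_j=\alpha_j\sqrt{\frac n{M\gamma_j}}\,(e^{i\omega_jt})_{t=n}^M,\qquad B=\frac1{\sqrt M}T^0(C^0)^{-1/2}+\sum_j\rho_j\delta_{l(j)}\mathbf u_j\mathbf v_j^*.$$

Since $C^0\mathbf v_j=\gamma_j\mathbf v_j$, we have

$$\|M^{-1/2}T_2(C^0)^{-1/2}-B\|\le\varepsilon. \tag{18}$$

We shall test $B$ against the vectors

$$\tilde{\mathbf p}_j=\gamma_j^{-1/2}(C^0)^{1/2}\mathbf p_j,\qquad\tilde{\mathbf u}_j=\alpha_j\sqrt{\frac{M\gamma_j}n}\,(h_{t-n}e^{i\omega_jt})_{t=n}^M.$$

The vectors $\mathbf u_j$, $\tilde{\mathbf p}_j$ and $\tilde{\mathbf u}_j$ have norm at most $n$, and $\|\tilde{\mathbf p}_j\|\le L^2$ for good $j$. Because $M\ge2n$, the whole taper fits into $\tilde{\mathbf u}_j$. Thus $\mathbf v_j^*\tilde{\mathbf p}_j=\tilde{\mathbf u}_j^*\mathbf u_j=1$. For $i\ne j$, both $|\mathbf v_i^*\tilde{\mathbf p}_j|$ and $|\tilde{\mathbf u}_j^*\mathbf u_i|$ are at most $n2^{-L}$ by (6). Each entry of $T^0\mathbf p_j$ and of $\tilde{\mathbf u}_j^*T^0$ is $\langle x^0,f\rangle$, for a probe $f$, times a factor of modulus at most $n$. Hence (17) gives

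$$\|B\tilde{\mathbf p}_j-\rho_j\delta_{l(j)}\mathbf u_j\|\le\varepsilon,\qquad\|\tilde{\mathbf u}_j^*B-\rho_j\delta_{l(j)}\mathbf v_j^*\|\le\varepsilon. \tag{19}$$

*Step 3: Counting isolated eigenvalues.* Assume the conclusion of Lemma 6 for $H=B^*B$. Let $\phi_i$ be orthonormal eigenvectors of $H$, with eigenvalues $\sigma_i^2$. Fix a level $l$ and write $\delta=\delta_l$. Let $\mathcal I$ be the set of $i$ for which $\sigma_i^2$ is isolated and $n^{-5}\delta\le\sigma_i\le n^5\delta$. For $j$ of level $l$, put

$$m_{ij}=(\mathbf v_j^*\phi_i)(\phi_i^*\tilde{\mathbf p}_j),\qquad\text{so that}\qquad\sum_im_{ij}=1.$$

We claim that $|\operatorname{Re}m_{ij}|\le2n^{-2}$ for $i\notin\mathcal I$. There are three cases.

1. If $\sigma_i>n^5\delta$, then (19) gives $|m_{ij}|\le|\phi_i^*\tilde{\mathbf p}_j|\le\|B\tilde{\mathbf p}_j\|/\sigma_i\le3n\delta/\sigma_i\le n^{-2}$.

2. If $\sigma_i<n^{-5}\delta$, then (19) gives $\delta|\mathbf v_j^*\phi_i|\le n\sigma_i+\varepsilon$. So $|m_{ij}|\le n(n^{-4}+\varepsilon/\delta)\le n^{-2}$.

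3. Otherwise $\sigma_i\ge n^{-5}\delta$ and $\sigma_i^2$ is not isolated. We have
$$\rho_j\,\phi_i^*\frac{\partial H}{\partial\rho_j}\phi_i=2\operatorname{Re}\big[(B\phi_i)^*(\rho_j\delta\mathbf u_j)\,\mathbf v_j^*\phi_i\big].$$
By (19), the right side differs from $2\sigma_i^2\operatorname{Re}m_{ij}$ by at most $2\sigma_i\varepsilon$. Then (16) gives $|\operatorname{Re}m_{ij}|\le n^{-2}+\varepsilon/\sigma_i\le2n^{-2}$.

Let $\Pi$ be the orthogonal projection on the span of the $\phi_i$, $i\in\mathcal I$. The claim implies $|\mathbf v_j^*\Pi\tilde{\mathbf p}_j|\ge1/2$, so $\|\Pi\mathbf v_j\|\ge1/(2L^2)$ for good $j$ of level $l$. As the $\mathbf v_j$ are orthonormal,

$$|\mathcal I|=\operatorname{tr}\Pi\ge\sum_j\|\Pi\mathbf v_j\|^2\ge\frac K{12SL^4}\ge\frac{2K}{L^5}.$$

*Step 4: Return to $C^{-1}A_2$.* By (18) and Weyl's inequality, replacing $B$ by $M^{-1/2}T_2(C^0)^{-1/2}$ changes each $\sigma_i$, $i\in\mathcal I$, by a factor $1+O(n^{-20})$. By (12) and the upper bound in (3), the square roots of corresponding eigenvalues of $C$ and $C^0$ differ by at most $4n^{-28}$. Since $C^0\succeq n^{-5}I$, replacing $C^0$ by $C$ changes each singular value by a further factor $1+O(n^{-20})$. Both changes are $o(\eta)$ on the logarithmic scale, and the lemma follows. □

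**Lemma 8** *Let $n=2^{S-1}$ be large and $k<n$. For $l=1,\dots,S$, let $X_l\subset[n^{-11}\delta_l^2,\ n^{11}\delta_l^2]$ consist of $k+1$ points whose natural logarithms differ pairwise by at least $\eta/2$. If $\deg\chi\le k$ and $\chi(0)=1$, then either $|\chi|\ge0.9$ on all of $X_S$, or $|\chi|\ge n$ at some point of $X_1\cup\dots\cup X_S$.*

**Proof:** Write $\chi(\lambda)=\prod(1-\lambda/\mu)$, and let $k_l$ be the number of roots with $|\mu|\le n^{30}\delta_l^2$. For $\lambda\in X_l$, the other roots together contribute a factor of modulus at least $(1-n^{-19})^k\ge0.9$. If $k_S=0$, the first alternative holds.

Let $k_S\ge1$. Since $k_1<2^{S-1}$, there is an $l<S$ with $1\le k_{l+1}\le k_l\le2k_{l+1}$. By the pigeonhole principle, some $\lambda\in X_l$ satisfies $|\ln\lambda-\ln|\mu||\ge\eta/4$ for every root. At this point every factor has modulus at least $1-e^{-\eta/4}\ge n^{-7}$. The $k_{l+1}$ smallest roots give factors of modulus at least $n^{19}-1$. Hence

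$$|\chi(\lambda)|\ge0.9\,\big(n^{-7}(n^{19}-1)\big)^{k_{l+1}}\ge n.\qquad\square$$

Combining the lemmas, we obtain our main result.

**Theorem 3** *For every $q\ge1$ there is a $q$-white process with the following property. Let $n\to\infty$ through powers of two, and put*

$$k_*=\left\lfloor\frac{n(n/M)^q}{(\log n)^{4q+60}}\right\rfloor.$$

*Then (a), (b) and (c) hold with probability tending to 1, uniformly over all $M\ge2n$ for which $k_*\ge1$.*

*(a) For every Hermitian positive definite circulant $Q$, at least $k_*$ eigenvalues of $Q^{-1}A_2$ lie outside $[1/2,2]$. If $M\ge n(\log n)^{68}$, the same holds for all four windows.*

*(b) For the covariance window and the preconditioner $C$, there is a right-hand side $\mathbf y$, depending on the samples, such that*

$$\|\mathbf e_k\|_{A_2}>\tfrac12\|\mathbf e_0\|_{A_2}\ge2^{-31(\log n)^2}\|\mathbf e_0\|_C\qquad\text{for all }k\le k_*.$$

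*(c) Let instead $\mathbf y=T_2\mathbf b_0+\mathbf n$, where $\mathbf b_0$ is any deterministic vector with $\|\mathbf b_0\|\le1$, and $\mathbf n$ is Gaussian white noise independent of $x$. Then the same method satisfies $\|\mathbf e_k\|_{A_2}\ge n^{-3}\|\mathbf e_0\|_{A_2}$ for all $k\le k_*$.*

**Proof:** Use all triples $(2^a,2^b,a^4)$ with $a\ge6$ that satisfy (5). For each $a$ there are at most $a$ values of $b$, so $\sum1/L\le\sum_{a\ge6}a^{-3}<1/10$.

Given $n$ and $M$, choose a power of two $N$ satisfying (11), and put $L=(\log n)^4$. The condition $k_*\ge1$ means $\Lambda\ge L^{q+15}$. For large $n$ we get $K\ge\Lambda/L^{q+4}$. So $(n,N,L)$ belongs to the family, and $K/L^{10}\ge k_*$. Part (a) now follows from Lemma 5.

By Lemma 7, it is likely that the spectrum of $C^{-1}A_2$ contains sets $X_1,\dots,X_S$ as in Lemma 8, with $k=k_*$. Choose $A_2$-orthonormal eigenvectors $\mathbf b_\lambda$ for these eigenvalues.

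For (b), let $\mathbf b=\sum\beta_\lambda\mathbf b_\lambda$ with $\sum|\beta_\lambda|^2=1$. Give one point of $X_S$ the weight $|\beta_\lambda|^2=1/2$, and every other point a weight of at least $1/(2n)$. Take $\mathbf y=T_2\mathbf b$, so that $\mathbf e_0=\mathbf b$. By (2) and Lemma 8,

$$\|\mathbf e_k\|_{A_2}^2\ge\min\{0.81/2,\ n/2\}>1/4.$$

All eigenvalues used are at least $n^{-11}\delta_S^2$, so $\|\mathbf e_0\|_C\le n^{11/2}/\delta_S$. This gives the second inequality for large $n$.

For (c), the vectors $M^{-1/2}T_2\mathbf b_\lambda$ are orthonormal. The coefficient of $\mathbf y$ along each of them is $\sqrt M$ times the coefficient of $\mathbf e_0$ along $\mathbf b_\lambda$. Given $x$, it is a complex Gaussian variable of variance one. So with probability at least $1-1/n$, all these coefficients have modulus at least $1/n$. Lemma 8 then gives $\sqrt M\|\mathbf e_k\|_{A_2}\ge0.9/n$.

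On the other hand, $\mathcal E\|\mathbf y\|^2\le2M\le n^2$. Hence $\sqrt M\|\mathbf e_0\|_{A_2}\le\|\mathbf y\|\le n^{3/2}$ with probability at least $1-1/n$, and (c) follows. □

Part (a) matches Theorem 1(a) up to a power of $\log n$. Part (b) matches Theorem 1(b) in the same sense at the tolerance $\tau=2^{-31(\log n)^2}$, where the upper bound has expectation $O(\Lambda(\log n)^2)$. We also obtain a bound on the total work.

**Corollary 1** *Consider the process of Theorem 3, the covariance window, the preconditioner $C$ and the worst right-hand side, with $n\to\infty$ through powers of two. The following hold with probability tending to 1. If $2n\le M=O(n)$, halving the error in the $A_2$-norm takes at least $n/(\log n)^{O(1)}$ iterations. For any choice of $M\ge2n$, it takes at least $n^{1+1/(q+1)}/(\log n)^{O(1)}$ operations.*

**Proof:** The first statement is Theorem 3(b). If $M\ge n^{1+1/(q+1)}$, reading the samples already costs the stated amount. Otherwise $\Lambda\ge n^{1/(q+1)}$, and each iteration costs at least $n$ operations. □

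## 5 Concluding Remarks

Under the assumptions of Ng and Chan, the threshold for clustering is $n^2$ samples. With the covariance window, no choice of sample size brings the worst-case work of their method below $n^{3/2}/(\log n)^{O(1)}$. This does not conflict with their experiments, whose inputs are Gaussian. It shows that the observed $O(n\log n)$ cost cannot be guaranteed from any fixed number of moments of the input.

Our iteration bound is proved only for the covariance window and T. Chan's preconditioner. It relies on eigenvalues as small as $2^{-O((\log n)^2)}$, and the argument does not survive the boundary rows of the other windows. For those windows, and for other circulants, we have bounded the number of outliers from below, but the worst-case number of iterations under $(\mathbf A_q)$ is not determined here.
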